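# An Exponential Gap between Momentum ODEs and Algorithms in Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods are often designed by proving a rate for a momentum ODE and then discretizing it. We ask whether a global convergence rate of the ODE always has an algorithmic counterpart, and we show that it does not. For every large $\kappa=L/\mu$, we construct $C^\infty$ non-convex functions with $L$-Lipschitz gradient on which the Heavy Ball equation with friction $2\sqrt\mu$ converges like $e^{-\sqrt\mu t}$ from every initial condition. Yet every randomized algorithm with access to all derivatives needs $e^{\sqrt\kappa}$ queries to halve the optimality gap with probability above $1/2$. Gradient descent needs at most $e^{O(\sqrt\kappa)}$, so the dimension-free complexity of this class is $e^{\Theta(\sqrt\kappa)}$. The dimension of our functions is $e^{O(\sqrt\kappa)}$ for the plain equation, and $O(\sqrt\kappa)$ with the usual Hessian damping. The construction also covers gradient flow. In high dimension it gives Polyak–Łojasiewicz functions on which these ODEs, suitably damped, halve the gap in time $O(\log\kappa)$ while all algorithms need $\Omega(\kappa)$ queries. On the positive side, if the accelerated rate of the ODE tolerates the same perturbations as in the strongly convex case, a randomized discretization halves the gap with $O(\kappa^{5/6})$ gradients.

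**Keywords:** Non-Convex Optimization, Heavy Ball Equation, Continuized Algorithms, Oracle Complexity, Lower Bounds

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)=:f^*,\tag{P}$$
where $f$ has an $L$-Lipschitz gradient and need not be convex. Much of what is known about momentum for (P) was first proved in continuous time. This paper measures how much such a continuous-time result says about algorithms.

### 1.1 Momentum ODEs and the Transfer Question

For $\mu$-strongly convex $f$, the Heavy Ball equation $\ddot x+2\sqrt\mu\,\dot x+\nabla f(x)=0$ gives $f(x_t)-f^*=O(e^{-\sqrt\mu t})$ (Siegel, 2019). Nesterov's method matches this bound if one gradient is counted as $1/\sqrt L$ units of time (Nesterov, 2004). It halves the optimality gap with $O(\sqrt\kappa)$ gradients, where $\kappa=L/\mu$.

Without convexity, classical discretizations often require assumptions that the ODE does not. This happens for strongly quasar-convex functions (Hermant et al., 2024) and under aiming conditions (Gupta and Wojtowytsch, 2024). Hermant et al. (2025) point out these discrepancies and propose to reduce them with the continuized method of Even et al. (2021), in which gradients are evaluated at Poisson times. This has succeeded for strongly quasar-convex functions (Wang and Wibisono, 2023; Hermant et al., 2025). It has also carried over the rate of Okamura et al. (2024) for Lipschitz Hessians (Hermant et al., 2026).

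Each of these results adapts one particular proof. They leave open the general question behind them:

> If a momentum ODE converges quickly on a smooth function from every initial condition, does some algorithm converge comparably fast?

### 1.2 What Is Known about Transfer

General positive results assume more than convergence. They use shadowing properties (Orvieto and Lucchi, 2019), backward error analysis (França et al., 2021), or regularity of a Lyapunov potential (De Sa et al., 2022).

The negative results we know concern a fixed scheme or a fixed trajectory. Polyak's discretization does not accelerate (Goujaud et al., 2025). Gradient descent may need exponentially small steps to track gradient flow (Elkabetz and Cohen, 2021), and solving a Lipschitz ODE is PSPACE-complete (Kawamura, 2010). These do not answer the question, because an optimization algorithm need not follow any trajectory.

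Lower bounds for general algorithms are known for stationary points (Carmon et al., 2020) and for Polyak–Łojasiewicz (PL) functions (Yue et al., 2023). Their hard instances come with no guarantee of fast convergence for the ODE.

### 1.3 Contributions and Limits

**Contributions.** (i) We answer the question negatively. On the class of smooth functions where the Heavy Ball equation has its strongly convex rate, the dimension-free cost of halving the gap is $e^{\Theta(\sqrt\kappa)}$ (Corollary 9). The lower bound holds for all randomized algorithms, including continuized ones.

(ii) We give a general construction that turns a hard instance for finding stationary points into a function that is easy for the ODEs and still hard for algorithms. It covers gradient flow and momentum ODEs with constant parameters. For fixed damping, it gives an exponential gap in dimension linear in the convergence time. It also shows that gradient descent remains optimal on PL functions when fast convergence of the ODE is promised (Theorem 7).

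(iii) We prove a transfer theorem under a robustness assumption. If the ODE reduces the gap by a factor four in time $T$ under all perturbations of relative size $\delta\le1/T$, then $O(T\delta^{-2/3})$ gradients halve it with constant probability (Theorem 10). Polynomial dependence on $1/\delta$ is necessary.

**Limits.** Our lower bounds concern one halving of the gap. For the lightly damped equation without Hessian damping, the exact accelerated rate is obtained only in exponential dimension. We do not determine the optimal exponent of $\delta$ in (iii).

## 2 Assumptions and Notations

The letters $c,C$ denote positive universal constants that may change from line to line. The constants in $O(\cdot)$ are also universal. Norms of derivatives are operator norms.

### 2.1 Dynamics and Geometrical Assumptions

We consider
$$\dot x_t=\theta v_t-\beta\nabla f(x_t),\qquad \dot v_t=-av_t-\theta\nabla f(x_t),\tag{M}$$
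and write $\mathcal F(x,v)$ for its right-hand side. The *damping* is $\omega:=a+\beta$. The parameters are *admissible* in two cases.

- **Momentum:** $\theta=1$, $a,\beta\in[0,1]$ and $\omega>0$. This is the Heavy Ball equation with friction $a$ and Hessian damping $\beta$ (Alvarez et al., 2002; Shi et al., 2022).
- **Gradient flow:** $\theta=0$ and $a=\beta=1$. Here $v$ does not affect $x$.

The two-variable ODE of Hermant et al. (2025), with constant parameters and $\eta(\gamma'-\gamma)>0$, takes the form (M) after setting $v=\eta(z-x)$ and rescaling time.

The energy $H(x,v):=f(x)-f^*+\frac12\|v\|^2$ satisfies
$$\dot H_t=-a\|v_t\|^2-\beta\|\nabla f(x_t)\|^2.\tag{1}$$
Eliminating $v$ gives, with $\nu:=\theta+a\beta\in[1,2]$,
$$\ddot x_t+a\dot x_t=-\nu\nabla f(x_t)-\beta\tfrac{d}{dt}\nabla f(x_t).\tag{2}$$

**Assumption 1 (L-smooth).** $f$ attains its minimum and $\nabla f$ is $L$-Lipschitz.

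**Assumption 2 (PL$_\mu$).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

Under both assumptions, gradient descent halves the gap in $O(L/\mu)$ steps (Karimi et al., 2016).

**Units.** If $(x_t,v_t)$ solves (M) with $\theta=1$, then $(x_{st},sv_{st})$ solves it for the function $s^2f$ and the parameters $(sa,\beta/s)$. Gradient flow rescales similarly. Except in Corollary 9, we therefore take $L$ to be the universal constant $L_0\ge1$ of Lemma 2. Since $\|\nabla f\|^2\le2L(f-f^*)$, Assumption 1 then implies that
$$\mathcal F,\ \sqrt{f-f^*}\ \text{ and }\sqrt H\ \text{ are $C$-Lipschitz},\qquad\|\mathcal F\|\le C\sqrt H.\tag{3}$$

We say that (M) *converges on $f$ with delay $t_0$* if, for every initial position and velocity,
$$H_t\le Ce^{-\omega(t-t_0)/2}H_0\qquad\text{for all }t\ge0.\tag{4}$$
The energy is then halved within time $t_0+C/\omega$. For comparison, it decays like $e^{-\omega t}$ on the quadratic $\frac12\|x\|^2$.

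### 2.2 Algorithms

An algorithm chooses points $x_1,x_2,\ldots$. Each is a measurable function of a random seed and of the values and all derivatives of $f$ at the earlier points. The output counts as a query.

A random function $f$ is *$K$-hard* if, for every algorithm, with probability at least $1/2$,
$$f(x_k)-f^*>\tfrac12\,(f(0)-f^*)\qquad\text{for all }k\le K.$$
By averaging, each algorithm then fails with probability at least $1/2$ on some fixed realization of $f$. In our examples $f^*$ is deterministic, so the algorithm may know it.

## 3 How to Hide a Fast Trajectory from Every Algorithm

A moving trajectory must cross thin walls that point queries almost never hit. We exploit this in three steps. (i) We start from a function whose nearly stationary points are hard to find. (ii) We add a cliff in a secret direction $u$, behind a very low barrier. (iii) We add a small push along $u$, supported on thin walls and near the stationary points.

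Every trajectory that lingers near the cliff is pushed over it. The force along $u$ there almost never points backwards, so no initial condition can balance on the edge. An algorithm sees only the original function.

### 3.1 The Construction

**Definition 1.** A *$(K,G,\rho)$-base* on $\mathbb R^m$ is a random $C^\infty$ function $b(q)=\frac12\|q\|^2+g(q)$ with two properties.

1. $|g|\le\rho$, $\|\nabla g\|\le1$, $\|\nabla^2g\|\le\Lambda$ and $\|\nabla^3g\|\le\Lambda/G$.
2. For every algorithm run on $b$, with probability at least $3/4$, the first $K$ queries all satisfy $\|\nabla b\|>2G$.

Here $\Lambda$ is a universal constant, large enough for the two bases of Section 3.3.

Take a base with $G\le1/10$ and $\rho\le\rho_0$, an aperture $\alpha\in(0,\alpha_0]$, and a number $M\ge\max\{M_0,mK/G\}$. The universal constants $\rho_0,\alpha_0\le1/10$ are small enough for the arguments below, and $M_0$ is large enough. Set
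$$\sigma=M^{-2},\qquad\tau=M^{-5},\qquad r=M^{-16},\qquad n=\lceil12\alpha^{-2}\log M\rceil.$$

**Cutoffs.** Fix smooth $\varphi,\chi:\mathbb R\to[0,1]$ such that $\varphi=1$ on $[-1,1]$, $\varphi=0$ outside $(-2,2)$, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let
$$\zeta(s)=\int_s^\infty\varphi\in[0,4],\qquad w_0(\xi)=\int_0^\xi\min\{2s_+,4\}\,ds.$$
Let $w$ be the convolution of $w_0$ with a smooth probability density supported in $[r,2r]$, whose mean we call $\bar r$. Then
$$w=0\text{ on }(-\infty,r],\qquad0\le w''\le2,\qquad|w'-w_0'|\le4r,\qquad w(\xi)=4\xi-4-4\bar r\text{ for }\xi\ge2+2r.$$

**Hidden data.** Draw $u$ uniformly on the unit sphere of $\mathbb R^n$ and $o$ uniformly in $[0,\sigma]$, independently of each other and of $b$. For $x=(q,y)\in\mathbb R^m\times\mathbb R^n$, write $\xi=\langle u,y\rangle$ and $y'=y-\xi u$. The push is
$$p(q)=c_1G\,\varphi\Big(\frac{\|\nabla b(q)\|^2}{G^2}\Big)+\tau^2\sum_{i=1}^m\sum_{j\in\mathbb Z}\varphi\Big(\frac{q_i-o-j\sigma}{\tau}\Big).$$
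The first term is supported where $\|\nabla b\|\le\sqrt2G$, so its gradient is $O(c_1)$ and its Hessian is $O(1/G)$. The second term is at most $m\tau^2$, has gradient $O(\tau\sqrt m)$, and has a bounded diagonal Hessian. For a small universal $c_1$ we thus have
$$0\le p\le G,\qquad\|\nabla p\|\le\tfrac1{40},\qquad\|\nabla^2p\|\le C/G.\tag{5}$$

Our function is
$$f(q,y)=b(q)+\tfrac12\|y\|^2-\big[w(\xi)+\chi(\xi)g(q)\big]\,\varphi\Big(\frac{\alpha^2\|y'\|^2}{\xi^2}\Big)+G\,\zeta(\xi/G)\,p(q).\tag{6}$$
The third term, the cliff, is understood to be zero for $\xi\le r$.

**Lemma 2.** The function $f$ is $C^\infty$ and $L_0$-smooth for a universal $L_0$. With $x^*=(0,4u)$, the following hold.

1. $\|\nabla f(x)-(x-x^*)\|\le C$ everywhere.
2. $\nabla_{y'}f=(1+k(x))\,y'$ for a scalar $k(x)$ with $|k(x)|\le C\alpha^2\le\frac12$.
3. $x^*$ is the only critical point, and $f$ satisfies (PL$_\mu$) with $\mu=cG^2$.
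4. On the *core* $\{\xi\ge3,\ \alpha\|y'\|\le\xi\}$ we have $f=f^*+\frac12\|x-x^*\|^2$, with $f^*=-4+4\bar r$. The core contains $\{f-f^*\le\frac14\}$.

The proof is in Section 6.1.

### 3.2 Trajectories Find the Cliff and Algorithms Do Not

**Proposition 3.** For all admissible parameters with $\omega\ge C\alpha^2$, (M) converges on $f$ with delay $C\omega^{-1}\log M$. If moreover $\alpha\le M^{-17}$ and $(\rho+r)\log M\le\omega^2$, it converges with delay $C\log M$.

The proof is in Section 6.2.

**Proposition 4.** The random function $f$ is $K$-hard.

*Proof.* Run the algorithm on $f^\circ(q,y)=b(q)+\frac12\|y\|^2$. Its queries are then independent of $(u,o)$. The functions $f$ and $f^\circ$ agree outside the union of three closed sets.

- **The set $\{\|\nabla b\|\le2G\}$.** A run on $f^\circ$ can be simulated by querying $b$. All $K$ queries therefore avoid this set with probability at least $3/4$.
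- **The walls**, where $\operatorname{dist}(q_i-o,\sigma\mathbb Z)\le2\tau$ for some $i$. A fixed point belongs to them with probability at most $4m\tau/\sigma=4mM^{-3}$.
- **The set $\{\xi\ge r,\ \alpha^2\|y'\|^2\le2\xi^2\}$.** Here $y\ne0$ and $\xi\ge\alpha\|y\|/\sqrt3$. For a unit vector $e$ we have $\mathbb P(\langle u,e\rangle\ge s)\le e^{-ns^2/2}$ (Ball, 1997, Lemma 2.2). A fixed point thus belongs to this set with probability at most $e^{-n\alpha^2/6}\le M^{-2}$.

With probability at least $3/4-5/M\ge1/2$, no query meets any of these sets. By induction on the queries, the runs on $f$ and $f^\circ$ then coincide. On this event,
$$f(x_k)-f^*=f^\circ(x_k)-f^*\ge4-\rho-8r,$$
whereas $f(0)-f^*\le4+\rho+4G^2$. ∎

### 3.3 Two Bases

**Lemma 5.** For all $K\ge2$ and $\rho\in(0,\rho_0]$, there is a $(K,G,\rho)$-base with $G=c\sqrt{\rho/K}$ and $m\le CK^2\log K$.

*Proof.* We use the randomized hard instance of Carmon et al. (2020, Lemmas 1, 3, 5 and 6). It is a random $C^\infty$ function $\hat g+\frac1{10}\|\cdot\|^2$ in dimension $O(K^2\log K)$ such that
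$$|\hat g|\le CK,\qquad\|\nabla\hat g\|\le C\sqrt K,\qquad\|\nabla^2\hat g\|,\ \|\nabla^3\hat g\|\le C.$$
For every algorithm, with probability at least $3/4$, its gradient has norm above $1/2$ at each of the first $K$ queries.

Set $g(q)=5G^2\hat g(q/G)$. The bounds of Definition 1 hold when $c$ is small, and the gradient threshold becomes $5G/2$. ∎

**Lemma 6.** For all large $K$, there is a $(K,G,\rho_0)$-base with $m=2$ and $G=K^{-C}$.

The proof is in Appendix A. It uses a hidden random path, an idea going back to Aldous (1983) and used for planar stationary points by Vavasis (1993) and Bubeck and Mikulincer (2020).

## 4 The Gap between Continuous and Discrete Rates

### 4.1 Lower Bounds for All Algorithms

**Theorem 7.** Let $K$ be large. In each of the following cases there is a $K$-hard random function on $\mathbb R^d$. All its realizations are $C^\infty$ and $L_0$-smooth, have a single critical point, and satisfy the stated property.

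- **(a)** $d\le K^C$. For all admissible parameters with $\omega\ge1/K$, (M) converges with delay $C\log K$.
- **(b)** Given $\omega_0\in(0,2]$, $d\le C\omega_0^{-1}\log K$. For all admissible parameters with $\omega\ge\omega_0$, (M) converges with delay $C\omega^{-1}\log K$.
- **(c)** $d\le K^C$ and (PL$_\mu$) holds with $\mu=c/K$. For all admissible parameters with $\omega\ge1/K$, (M) converges with delay $C\omega^{-1}\log K$.

*Proof.* Apply Lemma 2 and Propositions 3 and 4 with the following choices.

| Case | Base | $M$ | $\alpha$ |
|---|---|---|---|
| (a) | Lemma 5, $\rho=K^{-3}$ | $K^7$ | $M^{-17}$ |
| (b) | Lemma 6 | $2K/G$ | $c\sqrt{\omega_0}$ |
| (c) | Lemma 5, $\rho=\rho_0$ | $K^7$ | $c/\sqrt K$ |

In (a) we have $(\rho+r)\log M\le K^{-2}\le\omega^2$, so the second part of Proposition 3 applies. In (c) we have $G^2=c/K$. ∎

**Comments.** For fixed parameters, (b) gives functions on $\mathbb R^d$ on which the ODE halves the energy in time $O(d)$, while algorithms need $e^{cd}$ queries. Here the constants depend on $\omega$.

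In (c), the PL condition number is $\kappa=\Theta(K)$. Gradient flow, and the Heavy Ball equation with $a=1$, halve the energy in time $O(\log\kappa)$ from every state. Nevertheless, no algorithm improves on the $O(\kappa)$ bound of gradient descent by more than a constant factor.

### 4.2 Matching Upper Bounds and the Accelerated Rate

**Proposition 8.** Let $f$ be $L_0$-smooth and $T\ge1$. Suppose that, for some admissible parameters, every solution of (M) started at rest satisfies $f(x_T)-f^*\le\frac12(f(x_0)-f^*)$. Then gradient descent halves the gap in $e^{CT}$ steps. If $f^*$ is known, $(CT)^d$ function values also suffice.

*Proof.* Let $\Delta=f(x_0)-f^*$. Since $\|\mathcal F(x_0,0)\|\le\sqrt2\|\nabla f(x_0)\|$, Grönwall's lemma gives $\|x_T-x_0\|\le e^{CT}\|\nabla f(x_0)\|$. By (3), halving the gap requires $\|x_T-x_0\|\ge c\sqrt\Delta$. Hence (PL$_\mu$) holds with $\mu=e^{-CT}$.

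By (1) and (3), the speed is at most $C\sqrt\Delta$. Two successive runs from rest therefore reach a point with gap at most $\Delta/4$ within distance $CT\sqrt\Delta$ of $x_0$. By (3), a $c\sqrt\Delta$-net of this ball contains a point with gap at most $\Delta/2$. There is such a net with $(CT)^d$ points. ∎

For fixed parameters, Theorem 7(b) thus has the optimal exponent up to a constant factor, and the optimal dimension up to a factor $\log T$. We now return to the usual units.

**Corollary 9.** Let $\kappa=L/\mu$ be large. There is an $\lceil e^{\sqrt\kappa}\rceil$-hard random function in dimension $e^{O(\sqrt\kappa)}$ whose realizations are $C^\infty$ and $L$-smooth and have the following property. For every $\beta\in[0,1/\sqrt L]$, every solution of
$$\dot x=v-\beta\nabla f(x),\qquad\dot v=-2\sqrt\mu\,v-\nabla f(x)$$
satisfies
$$H_t\le Ce^{-\sqrt\mu\,t}H_0\qquad\text{for all }t\ge0.\tag{7}$$
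If (7) is required only for $\beta=1/\sqrt L$, dimension $O(\sqrt\kappa)$ suffices.

Conversely, on every $L$-smooth function that satisfies (7) for some $\beta\in[0,1/\sqrt L]$, gradient descent halves the gap in $e^{O(\sqrt\kappa)}$ steps.

*Proof.* After rescaling to $L=L_0$, the friction is $a=2\sqrt{L_0/\kappa}\le1$ and $\beta\le1/\sqrt{L_0}\le1$. Apply Theorem 7(a) with $K=\lceil e^{\sqrt\kappa}\rceil$, so that $t_0\le C\sqrt\kappa$.

Since $\omega\ge a$ and $H_t\le H_0$, (4) gives $H_t\le Ce^{at_0/2}e^{-at/2}H_0$. As $at_0\le C$, this is (7). When $\beta=1/\sqrt{L_0}$, use Theorem 7(b) with $\omega_0=1/\sqrt{L_0}$ instead. The converse is Proposition 8 with $T=C\sqrt\kappa$. ∎

**Comments.** Inequality (7) is the classical conclusion for $\mu$-strongly convex functions, up to a universal prefactor. Corollary 9 shows that this conclusion alone implies no polynomial query bound. The successes of the continuized method therefore rely on more than the convergence of the ODE. They use the structure of the Lyapunov functions that prove it.

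## 5 Robust Convergence Restores a Transfer

The functions of Corollary 9 rely on exponentially small forces. We now exclude this with an assumption on the dynamics, in the spirit of input-to-state stability. Fix admissible parameters.

**Assumption 3 (R$_{T,\delta}$).** Let $x_0$ be any point and $\Delta=f(x_0)-f^*$. Every absolutely continuous curve $Z_t=(x_t,v_t)$ with $Z_0=(x_0,0)$ and
$$\frac1T\int_0^T\|\dot Z_t-\mathcal F(Z_t)\|^2\,dt\le\delta^2\Delta$$
satisfies $f(x_T)-f^*\le\Delta/4$.

Like the continuized method, our discretization evaluates gradients at random times. It is the randomized midpoint scheme (Stengle, 1990; Kruse and Wu, 2017; Shen and Lee, 2019):
$$Z^{k+1}=Z^k+h\,\mathcal F\big(Z^k+U_kh\,\mathcal F(Z^k)\big),\qquad Z^0=(x_0,0),\tag{8}$$
where the $U_k$ are independent and uniform on $[0,1]$. Its order $3/2$ is classical. We use it as a bound on the residual, which avoids a factor $e^{CT}$.

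**Theorem 10.** Let $f$ be $L_0$-smooth and satisfy (R$_{T,\delta}$) with $T\ge1$ and $0<\delta\le1/T$. Take $J=\lceil CT\delta^{-2/3}\rceil$ and $h=T/J$. With probability at least $3/4$, the position component of $Z^J$ has gap at most $\Delta/2$.

The proof is in Section 6.3. Repeat (8) from rest, keeping the new point only when $f$ decreases. Each round multiplies the expected gap by at most $5/8$, so expected gap $\varepsilon\Delta$ costs $O(T\delta^{-2/3}\log(1/\varepsilon))$ queries.

**Comments.** For a $\mu$-strongly convex function, take $a=2\sqrt\mu\le1$ and $\beta=0$. The standard Lyapunov function $W=f-f^*+\frac12\|v+\sqrt\mu(x-x^*)\|^2$ satisfies $\dot W\le-\sqrt\mu\,W$ along (M), and $\sqrt W$ is $C$-Lipschitz. Along a perturbed curve,
$$\sqrt{W_T}\le\big(\sqrt2\,e^{-\sqrt\mu T/2}+CT\delta\big)\sqrt\Delta.$$
So (R$_{T,\delta}$) holds with $T=C\sqrt\kappa$ and $\delta=c/\sqrt\kappa$. For *any* smooth function with these values of $T$ and $\delta$, Theorem 10 gives $O(\kappa^{5/6})$ gradients per halving.

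Polynomial dependence on $1/\delta$ cannot be avoided. On the functions of Theorem 7(b), the ODE divides the gap by $16$ in time $T=C\omega^{-1}\log K$. By Grönwall's lemma and (3), they satisfy (R$_{T,\delta}$) with $\delta=e^{-CT}$. They require $K=\delta^{-c\omega}$ queries.

## 6 Convergence Proofs

### 6.1 Proof of Lemma 2

**Smoothness.** Write the cliff as $-A\Phi$, with $A=w+\chi g$ and $\Phi=\varphi(\alpha^2\|y'\|^2/\xi^2)$. For $\xi>0$,
$$|A|\le C\min\{\xi^2,\xi\},\quad\|\nabla A\|\le C\min\{\xi,1\},\quad\|\nabla^2A\|\le C,\quad\|\nabla\Phi\|\le\frac C\xi,\quad\|\nabla^2\Phi\|\le\frac C{\xi^2}.$$
Hence $A\Phi$ has bounded gradient and Hessian. By (5), so does the last term of (6). This proves smoothness and item 1, and shows that $f$ is coercive. Item 2 holds with $k=-2\alpha^2A\,\xi^{-2}\varphi'(\alpha^2\|y'\|^2/\xi^2)$.

**The force along $u$.** Let $\mathcal D=\{\xi<r\}\cup\{\alpha\|y'\|\le\xi\}$. On $\mathcal D$,
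$$F:=-\partial_\xi f=F_0(\xi)+\varphi(\xi/G)\,p(q)+\chi'(\xi)g(q)+(w'-w_0')(\xi),\tag{9}$$
where $F_0(\xi):=w_0'(\xi)-\xi$ equals $|\xi|$ for $\xi\le2$ and $4-\xi$ for $\xi\ge2$. On the core, (6) reduces to $\frac12\|x-x^*\|^2-4+4\bar r$.

**Error bound.** We claim that $\|\nabla f(x)\|\ge cG\|x-x^*\|$. This is clear on the core, and it follows from item 1 when $\|x-x^*\|$ is large. At the remaining points it suffices to prove $\|\nabla f\|\ge cG$. Let $c_2$ be a small constant.

- If $\|y'\|\ge c_2G$, use item 2.
- If $\|y'\|<c_2G\le|\xi|$, then $x\in\mathcal D$. Since $x$ is outside the core, $\xi<3$. By (9),
$$F\ge\min\{|\xi|,1\}-C\rho\,\mathbf 1_{[1,2]}(\xi)-4r\ge c_2G/2.$$
- If $|\xi|<c_2G$ and $\|\nabla b\|\ge G$, then $\|\nabla_qf\|\ge G-G/10$ by (5).
- If $|\xi|<c_2G$ and $\|\nabla b\|<G$, the push contributes at least $c_1G$ to $-\partial_\xi f$. The other contributions are $O(|\xi|)$, hence at most $c_1G/2$.

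Together with $f-f^*\le\frac{L_0}2\|x-x^*\|^2$, this proves item 3.

The unit ball around $x^*$ lies in the core, and $f-f^*=\frac12$ on its boundary. A point outside it with $f-f^*\le\frac14$ would give a second local minimizer. This proves item 4. ∎

### 6.2 Proof of Proposition 3

**Step 1: small and large energies.** Put $X=x-x^*$, $R^2=\|X\|^2+\|v\|^2$, and
$$V_0=\tfrac12R^2+\tfrac{a-\beta}2\langle X,v\rangle\in\big[\tfrac14R^2,\tfrac34R^2\big].$$
When $\nabla f(x)=X$, differentiation gives $\dot V_0=-\omega V_0$ in both admissible cases. So a trajectory that stays in the core after time $s$ satisfies
$$H_t\le3e^{-\omega(t-s)}H_s.\tag{10}$$
By Lemma 2, this settles the case $H_0\le1/4$. Assume from now on that $H_0>1/4$.

Let $V=H+\frac{a-\beta}2\langle X,v\rangle$. By item 1 of Lemma 2, $\nabla f=X+E$ with $\|E\|\le C$. Hence $H=\frac12R^2+O(R)$ and $V=V_0+O(R)$. By (1),
$$\dot V=-a\|v\|^2-\beta\|X+E\|^2+\tfrac{a-\beta}2\Big(\theta\|v\|^2-\beta\langle X+E,v\rangle-a\langle X,v\rangle-\theta\langle X,X+E\rangle\Big).$$
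Every term containing $E$ has a coefficient $O(\omega)$. Therefore
$$\dot V\le-\omega V_0+C\omega(1+R)\le-\tfrac\omega2V+C\omega,$$
which gives
$$H_t\le Ce^{-\omega t/2}H_0+C.\tag{11}$$
After time $t_1=\frac2\omega\log(1+H_0)$, the energy, the state and its speed are thus bounded by universal constants.

**Step 2: the directions orthogonal to $u$.** Let $V'$ be the quadratic form $V_0$ applied to $y'$ and the corresponding component of $v$. By item 2 of Lemma 2,
$$\dot V'\le(-\omega+C\alpha^2)V'\le-\tfrac\omega2V'.$$
After a further time $C\omega^{-1}\log M$, we have $\alpha\|y'\|\le r$ forever, so the trajectory stays in $\mathcal D$. If $\alpha\le M^{-17}$, this already holds from time $t_1$.

In Steps 3 to 6 we measure time from this moment. Let $\upsilon$ be the component of $v$ along $u$, and let $S=(\xi,\upsilon)$. With $F$ given by (9),
$$\dot\xi=\theta\upsilon+\beta F,\qquad\dot\upsilon=-a\upsilon+\theta F,\qquad F=F_0(\xi)+O(\rho+r).\tag{12}$$

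**Step 3: the push cannot be avoided.** We claim that on every unit time interval on which $\xi\le1$,
$$\int p(q_s)\,ds\ge c\tau^3.\tag{13}$$
Translate the interval to $[0,1]$. If some coordinate of $q$ varies by at least $3\sigma$, it crosses an interval of length $2\tau$ on which $p\ge\tau^2$. Its speed is bounded, so (13) follows. If $\|\nabla b(q_s)\|\le G$ throughout, then $p\ge c_1G$ and (13) follows again.

Suppose that neither case holds. Then some point $\bar q$ of the path has $\|\nabla b(\bar q)\|>G$, and $\|q_s-\bar q\|\le3\sigma\sqrt m\le3G/M$ for all $s$. For $\xi\le1$ we have $\nabla_qf=\nabla b+G\zeta(\xi/G)\nabla p$. By (5),
$$\|\nabla_qf(x_s)-\nabla b(\bar q)\|\le G/10+CG/M.$$
Multiply the $q$-component of (2) by $\psi(s)=\sin^2(\pi s)$ and integrate by parts:
$$\int_0^1(\nu\psi-\beta\psi')\nabla_qf\,ds=-\int_0^1(\psi''-a\psi')(q_s-\bar q)\,ds.$$
The weight on the left has integral $\nu/2$ and absolute integral at most $5\nu/2$. Dividing by $\nu$ gives $G/2\le G/4+CG/M$, which is false for large $M$. This proves (13).

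**Step 4: visits to the edge of the cliff are short.** Suppose that $\|S_s\|\le1$ on $[t-\lambda,t+\lambda]$, with $\lambda\ge1$. We claim that
$$\lambda\le C\log M,\qquad\text{and}\qquad\|S_t\|\le C(r+e^{-\lambda/4})\quad\text{if }\theta=1.\tag{14}$$

On this interval, (9) gives $|F-F^+|\le4r$, where $F^+:=|\xi|+\varphi(\xi/G)p$. Moreover
$$F^+\ge\max\{|\xi|,p\},$$
because either $\varphi(\xi/G)=1$ or $|\xi|\ge G\ge p$.

Take $\psi(s)=1/\cosh((s-t)/4)$, so that $|\psi'|\le\psi/4$ and $|\psi''|\le\psi/16$. Testing the $\xi$-component of (2) against $\psi$ on the interval gives
$$\int(\nu\psi-\beta\psi')F=\int(\psi''-a\psi')\xi+O(e^{-\lambda/4}).$$
The left side is at least $\frac34\int\psi F^+-Cr$. The integral on the right is at most $\frac5{16}\int\psi F^+$. Thus
$$\int\psi F^+\le C(r+e^{-\lambda/4}).\tag{15}$$
By (13), the left side of (15) is at least $cM^{-15}$. Since $r=M^{-16}$, this forces $\lambda\le C\log M$.

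Now let $\theta=1$ and $I=\int_{t-1}^{t+1}(|\xi|+|F|)$. By (15), $I\le C(r+e^{-\lambda/4})$. On $[t-1,t+1]$, (12) gives $\upsilon_s=e^{-a(s-t)}\upsilon_t+O(I)$. There are times $s_-\in[t-1,t-\frac12]$ and $s_+\in[t+\frac12,t+1]$ at which $|\xi|\le2I$. Integrating $\dot\xi=\upsilon+\beta F$ from $s_-$ to $s_+$ gives $|\upsilon_t|\le CI$. Integrating it from $s_-$ to $t$ then gives $|\xi_t|\le CI$. This proves (14).

**Step 5: dissipation elsewhere.** Let $S^*=(4,0)$. We claim that if $\|S_t\|\ge1$ and $\|S_t-S^*\|\ge\frac12$, then
$$\int_t^{t+1}(a\upsilon^2+\beta F^2)\ge c\,\omega.\tag{16}$$
By Step 1, $S_t$ lies in a fixed compact set that contains neither $0$ nor $S^*$. If $\theta=0$, then $a=\beta=1$, and (16) holds because $\upsilon^2+F^2$ is at least $c$ at time $t$ and is Lipschitz in time.

If $\theta=1$, first replace $F$ by $F_0(\xi)$ in (12). A solution with $\upsilon\equiv0$ on a unit interval has $F_0(\xi)\equiv0$. A solution with $F_0(\xi)\equiv0$ has constant $\xi\in\{0,4\}$, and hence $\upsilon\equiv0$. Neither can start in our compact set.

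By compactness in the initial point and in $(a,\beta)\in[0,1]^2$, both $\int\upsilon^2$ and $\int F_0(\xi)^2$ are at least a universal $c$. By Grönwall's lemma, restoring $F$ changes these integrals by $O(\rho+r)$. This proves (16) for small $\rho_0$ and large $M_0$.

**Step 6: counting the visits.** Let $t_2$ be the first time at which $\|S-S^*\|\le\frac12$. In that disc $F=4-\xi$, so $\|S-S^*\|$ is non-increasing. The trajectory therefore stays in the core after $t_2$.

Within $[0,t_2)$, let $s_1$ be the first time with $\|S\|\ge1$, and let $s_{i+1}$ be the first such time from $s_i+1$ on. By (1) and (16), there are at most $C/\omega$ of these times.

Removing the intervals $[s_i,s_i+1]$ from $[0,t_2)$ leaves at most $C/\omega$ intervals, which we call *waits*. On a wait we have $\|S\|<1$, so its length is at most $C\log M$ by (14). Hence
$$t_2\le C\omega^{-1}\log M.\tag{17}$$

Assume now that $(\rho+r)\log M\le\omega^2$. We improve (17) to
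$$t_2\le C(\log M+1/\omega).\tag{18}$$
For $\theta=0$ this is (17), so let $\theta=1$. Define
$$\mathcal E=\tfrac12\upsilon^2-\int_0^\xi F_0,\qquad D_t=\int_0^t(a\upsilon^2+\beta F^2).$$
By (12), $\dot{\mathcal E}=-\dot D+(F-F_0)(\upsilon+\beta F)$. With (17), this gives
$$\mathcal E_t=\mathcal E_0-D_t+O(\omega)\qquad\text{on }[0,t_2].$$

At the midpoint of a wait of length at least $2\lambda\ge2$, (14) gives $|\mathcal E|\le C(r+e^{-\lambda/4})$. Since $r\le\omega^2$, the values of $D$ at all such midpoints lie in an interval of length $C(\omega+e^{-\lambda/4})$. By (16), $D$ increases by at least $c\omega$ between two distinct waits. There are therefore at most
$$C\big(1+e^{-\lambda/4}/\omega\big)$$
waits of length at least $2\lambda$. Sum this over the integers $1\le\lambda\le C\log M$, and add two units of time per wait and one per $s_i$. This proves (18).

**Conclusion.** Return to the original time, and let $t_*$ be the total duration of Steps 2 and 6. We use (11) before time $t_1+t_*$ and (10) afterwards. Since $e^{\omega t_1/2}=1+H_0\le5H_0$, both give
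$$H_t\le Ce^{-\omega(t-t_*)/2}H_0.$$
In general $t_*\le C\omega^{-1}\log M$. Under the additional assumptions, Step 2 takes no time and $t_*\le C(\log M+1/\omega)$. The term $C/\omega$ then only changes the prefactor. ∎

### 6.3 Proof of Theorem 10

**The residual.** Let $Z_t$ be the linear interpolation of the $Z^k$ at the times $kh$, and let $e_t=\dot Z_t-\mathcal F(Z_t)$. Let $k^*$ be the first $k\le J$ with $H(Z^k)>9\Delta$, or $J$ if there is none. Set $t^*=k^*h$.

For $k<k^*$, (3) gives $\|\mathcal F(Z^k)\|\le C\sqrt\Delta$. Hence, for $0<s<h$,
$$e_{kh+s}=\mathcal F\big(Z^k+U_kh\mathcal F(Z^k)\big)-\mathcal F\big(Z^k+s\mathcal F(Z^k)\big)+O(h^2\sqrt\Delta).$$
The displayed difference is $O(h\sqrt\Delta)$. Its integral $N_k$ over the step is $O(h^2\sqrt\Delta)$ and has conditional mean zero given $U_0,\ldots,U_{k-1}$. Set $N_k=0$ for $k\ge k^*$.

**Filtering.** Let $Y_t=\int_0^{t\wedge t^*}e^{-(t-s)}e_s\,ds$. Then $\|Y_t\|\le Ch\sqrt\Delta$. Freezing the exponential on each complete step gives
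$$Y_t=\sum_{(k+1)h\le t}e^{-(t-kh)}N_k+O(h^2\sqrt\Delta).$$
The $N_k$ are martingale differences, so $\mathbb E\|Y_t\|^2\le Ch^3\Delta$.

On $[0,t^*]$, the curve $\tilde Z=Z-Y$ starts at $(x_0,0)$. Its residual is
$$\tilde e=\dot{\tilde Z}-\mathcal F(\tilde Z)=\mathcal F(Z)-\mathcal F(Z-Y)+Y,$$
so $\|\tilde e\|\le C\|Y\|$. By Markov's inequality, with probability at least $3/4$,
$$\int_0^{t^*}\|\tilde e\|^2\le CTh^3\Delta\le\epsilon^2T\delta^2\Delta.\tag{19}$$
Here $\epsilon\le1$ can be made as small as we wish by enlarging the constant in $J$, which also makes $h$ small.

**Conclusion.** Along $\tilde Z$, (1) gives $\dot H\le C\sqrt H\,\|\tilde e\|$. On the event (19), the Cauchy–Schwarz inequality and $T\delta\le1$ yield
$$\sqrt{H(Z_{t^*})}\le\sqrt\Delta+C\int_0^{t^*}\|\tilde e\|+C\|Y_{t^*}\|\le(1+C\epsilon+Ch)\sqrt\Delta\le3\sqrt\Delta.$$
Thus $t^*=T$. Assumption (R$_{T,\delta}$) applies to $\tilde Z$, so its final position has gap at most $\Delta/4$. By (3), the final position of $Z$ has gap at most $(\frac12+Ch)^2\Delta\le\Delta/2$. ∎

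## Appendix A. Proof of Lemma 6

**A hidden tube.** Let $N=4K$, and let $\Gamma_1,\ldots,\Gamma_{5N}$ be independent and uniform on $[0,1]$. Define
$$\Gamma(s)=\sum_{j=1}^{5N}\Gamma_j\,\varphi\big(2(Ns-j)\big).$$
Then $0\le\Gamma\le2$, and $\Gamma=0$ on $(-\infty,0]$. Fix a smooth $\ell:\mathbb R\to[0,1]$ supported in $[-3,5]$, with $\ell(1)=1$ and $|\ell'|\le\frac12$. The maps
$$\Sigma(q)=\big(q_1,\ q_2+\Gamma(q_1)\big),\qquad P(q)=\big(q_1-\varphi(N^2q_2)\ell(q_1),\ q_2\big)$$
are diffeomorphisms of $\mathbb R^2$. The map $\Psi=\Sigma\circ P\circ\Sigma^{-1}$ sends $q^\circ=(1,\Gamma(1))$ to $0$. It is the identity outside the tube
$$\mathcal T=\{-3\le q_1\le5,\ |q_2-\Gamma(q_1)|\le2N^{-2}\}\subset\{\|q\|<6\}.$$

The derivatives of $\Psi$ and $\Psi^{-1}$ of orders one to three are bounded by $N^C$. Hence $B=\frac12\|\Psi\|^2$ satisfies $\|\nabla B(q)\|\ge N^{-C}\|q-q^\circ\|$. Moreover, $B-\frac12\|q\|^2$ is supported in $\mathcal T$ and has $C^3$ norm at most $N^C$.

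**Flattening.** Choose $\epsilon=N^{-C}$ so that $\epsilon(B-\frac12\|q\|^2)$ has $C^3$ norm at most one. Set
$$b_1(q)=\tfrac12\|q\|^2+(1-\epsilon)\int_{\|q\|}^\infty s\,\varphi(s/6)\,ds+\epsilon\big(B(q)-\tfrac12\|q\|^2\big).$$
Then $b_1-\frac12\|q\|^2$ is smooth, with $C^3$ norm at most $C$. We have $\nabla b_1=\epsilon\nabla B$ for $\|q\|\le6$, and $\|\nabla b_1\|\ge6\epsilon$ elsewhere.

Let $b(q)=\lambda^2b_1(q/\lambda)$ for a small universal $\lambda$. The first condition of Definition 1 holds with $\rho=\rho_0$ whenever $G\le\lambda$. Since $\Gamma$ is $CN$-Lipschitz, we can take $G=K^{-C}$ so small that
$$\{\|\nabla b_1\|\le2G/\lambda\}\subset\mathcal T\cap\{q_1\ge\tfrac12\}.$$
It remains to show that an algorithm run on $b_1$ rarely queries this last set.

**Hardness.** Define a simulated run as follows. If the $k$-th query has $Nq_1<2k$, answer it correctly. Otherwise, answer as though $\Psi$ were the identity.

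Since $P$ never increases the first coordinate, a correct answer of the first kind depends only on $\Gamma_1,\ldots,\Gamma_{2k}$. The $k$-th simulated query therefore depends only on the seed and on $\Gamma_1,\ldots,\Gamma_{2k-2}$.

Suppose that this query has $2k\le Nq_1\le5N$, and let $j\ge2k$ be an integer nearest to $Nq_1$. The coefficient of $\Gamma_j$ in $\Gamma(q_1)$ is one. Given the query and the other coefficients, $\Gamma_j$ is still uniform. So the query lies in $\mathcal T$ with probability at most $4N^{-2}$.

With probability at least $1-4K/N^2\ge3/4$, no query with $Nq_1\ge2k$ lies in $\mathcal T$ for $k\le K$. The simulated and true runs then coincide. A query with $q_1\ge\frac12$ has $Nq_1\ge2K$, so it lies outside $\mathcal T$. ∎
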